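# Resource-Aware Cost Sharing with Several Sources: Nearly Tight Bounds for Concave Costs on Acyclic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Christodoulou, Gkatzelis, Latifian and Sgouritsa gave a resource-aware protocol with overcharging whose price of anarchy (PoA) is $2+\varepsilon$ on directed acyclic graphs with concave costs, provided that all players have the same source and sink. They also showed that no such protocol beats $\sqrt n$ when $n$ players have different sources. We study how far this lower bound can be raised.

In terms of the number $n$ of active players we raise it to $n$, which is tight. In terms of the number $k$ of source–sink pairs it can hardly be raised at all. Our main result is a stable protocol with PoA $O(\sqrt{k\log k})$ on every directed acyclic graph with concave costs, for any number of players. The protocol is built from approximately stable committees. It knows each player's terminals, and the total it collects on an edge depends on who uses the edge. When that total may depend only on the load, we prove a lower bound of $\Omega(k/\log k)$ for general pairs, and a tight bound of $\Theta(\sqrt k)$ for multicast games with constant costs.

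## 1 Introduction

In a network cost-sharing game [1], each player selects a path between her terminals, and a protocol divides the cost of each edge among its users. Chen, Roughgarden and Valiant [2] proposed choosing the protocol so as to minimize the price of anarchy (PoA). A *resource-aware* protocol [4, 5] may be tailored to the network, but each edge must set its charges from its own users alone.

For concave costs, Christodoulou, Gkatzelis, Latifian and Sgouritsa [3] found a sharp contrast. With one source and one sink in a directed acyclic graph (DAG), their Never-Walk-Alone protocol has PoA $2+\varepsilon$. In multicast games, where only the sink is common, they proved a lower bound of $\sqrt n$, even with overcharging.

Their multicast instance has $n$ sources with one player at each. It therefore does not tell us whether the loss comes from the number $n$ of active players or from the number $k$ of terminal pairs that the network must be ready to serve. The two can be far apart, for instance when a large population enters through a few access points. The immediate upper bounds are $n$, from equal sharing, and $(2+\varepsilon)k$, from running Never-Walk-Alone separately for each pair. This leaves a quadratic gap in each parameter, and we show that the two gaps close in opposite directions.

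**Overcharging.** Two conventions appear in the literature. In [3], the designer replaces each cost function by a larger one, so the total collected on an edge is a function of its load. We call this *load-based* overcharging. In [8], the shares need only cover the cost, so the total may depend on the set of users. We call this more permissive convention *set-based* overcharging. The distinction turns out to matter, and each theorem says which one it concerns.

### 1.1 Our Results

Our main result is for **concave costs on DAGs** (Section 4). For any $k$ terminal pairs, with or without a common sink, we construct a stable set-based protocol with PoA $O(\sqrt{k\log k})$. The bound is independent of the number of players, the size of the graph and the cost functions. For set-based protocols, the $\sqrt k$ lower bound of [3] is thus optimal up to a factor $O(\sqrt{\log k})$.

Our protocol sends players with identical terminals along different paths, unlike the protocols for concave costs in [3]. We show that this is necessary: a protocol that keeps such players together has PoA $\Omega(k^{2/3})$ in the worst case.

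For **multicast games with constant costs**, the class used in the lower bound of [3], we obtain tight bounds under both conventions (Section 5). On a DAG with $O(n^2)$ vertices, every protocol has an $n$-player game with PoA at least $n$. On every directed graph with $k$ sources, some load-based protocol has PoA below $7\sqrt k$. The optimal guarantee is therefore $\Theta(\min\{n,\sqrt k\})$.

Finally, for **load-based overcharging with general terminal pairs**, we prove a lower bound of $\Omega(k/\log k)$, already on DAGs with constant costs (Section 6). So the main result cannot hold in full under the load-based convention.

Our upper bounds are existence results, and we make no claim about running time. Three questions about concave costs remain open: whether the factor $\sqrt{\log k}$ is needed, whether acyclicity is needed, and whether load-based overcharging suffices in multicast games.

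## 2 Related Work

The closest work is [3], from which we borrow two devices. One is a system of edge weights, derived from a topological order, under which all paths with the same endpoints weigh the same. The other, from its series-parallel protocol, is to charge a leader at least a threshold and everyone else less, so that the others follow her. That protocol extends one for parallel links by Christodoulou, Gkatzelis and Sgouritsa [4].

Christodoulou and Sgouritsa [5] introduced resource-aware protocols for undirected multicast games with constant costs, where the optimal budget-balanced PoA is logarithmic. Later papers give the designer priors [8] or predictions [7] about the players. Both use load thresholds obtained by doubling a cost budget, as we do.

Our routes come from a theorem of Jiang, Munagala and Wang [11] on fair committee selection. They list buy-at-bulk network design among their examples of voter preferences. We use their theorem at all budgets at once to obtain a guarantee on total cost under unknown demand. Oblivious network design [9] has a similar aim, but concerns undirected graphs whose edges share one cost function up to scaling.

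Section 5 is related to the universal set cover problem of Jia, Lin, Noubir, Rajaraman and Sundaram [10], who proved bounds of $O(\sqrt{k\log k})$ and $\Omega(\sqrt k)$ for $k$ elements. Our greedy step and our finite-field instance are in the spirit of theirs. Ezra, Leonardi, Pawłowski, Russo and Umboh [6] asked whether the resulting $O(\sqrt{k\log k})$ approximation of subadditive functions can be improved. Remark 14 shows that it can.

## 3 Preliminaries

A network is a directed graph $G=(V,E)$ with a non-decreasing cost function $c_e$ on each edge, where $c_e(0)=0$. There is a finite universe $\mathcal N$ of players, each of one of $k$ *types*. A player of type $j$ must choose a path from $s_j$ to $t_j\neq s_j$, and we assume that one exists. A game is given by a set $N\subseteq\mathcal N$ of active players, $n_j$ of whom have type $j$.

A profile $\mathbf S$ with edge loads $\ell_e$ has cost $\sum_e c_e(\ell_e)$. We write $\mathrm{OPT}$ for the minimum cost of a profile. A *scale* is a number $2^i$ with $i\in\mathbb Z$.

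**Informational Assumptions.** The designer knows the network and the type of each player in $\mathcal N$, as in [5], but does not know $N$. For each edge $e$ and each possible set $U$ of its users, a *protocol* fixes shares $\xi_{ie}(U)\ge0$, $i\in U$, with
$$\sum_{i\in U}\xi_{ie}(U)\ge c_e(|U|).$$
It is *load-based* if the left side depends only on $e$ and $|U|$. Without this qualifier, protocols may use set-based overcharging.

**Pure Nash Equilibrium (PNE).** Each player pays the sum of her shares. A profile is a PNE if no player can pay less by changing her path. A protocol is *stable* if every game has a PNE.

**Price of Anarchy (PoA).** Let $\hat C(\mathbf S)$ be the sum of all payments, overcharges included. The PoA is at most $\alpha$ if $\hat C(\mathbf S)\le\alpha\,\mathrm{OPT}$ for every game and every PNE $\mathbf S$ of it.

**Classes of Games.** All cost functions in this paper are *concave*, meaning that $c_e(\ell)-c_e(\ell-1)$ is non-increasing. In particular they are subadditive. A cost is *constant* if $c_e(\ell)=c_e$ for all $\ell\ge1$. In a *multicast* game all types have the same sink $t$.

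**Global Ordering.** We fix an order on $\mathcal N$. The word "first", applied to players, refers to this order.

## 4 Directed Acyclic Graphs with Concave Cost Functions

Each type will choose its routes knowing only its own size. It can take a route that is cheap for it alone, or an expensive one that many other types might share. Section 4.1 selects the infrastructure to be shared, and Section 4.2 derives a routing plan from it. Section 4.3 enforces the plan in equilibrium. Throughout,
$$\rho=\Big\lceil\sqrt{32k\log_2(4k)}\Big\rceil\ge 8 .$$

Let $\phi_j(\ell)$ be the minimum of $\sum_{e\in P}c_e(\ell)$ over all $s_j$–$t_j$ paths $P$. If $\phi_j(1)=0$, we charge each player of type $j$ the amount $c_e(1)$ on every edge she uses, and ignore her when charging others. Such players cover their own cost by subadditivity, and their best responses cost zero. We may therefore assume that $\phi_j(1)>0$ for all $j$.

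### 4.1 Cables and Stable Committees

We use the standard buy-at-bulk description of concave costs. For each edge $e$ and each $1\le r\le|\mathcal N|$, the *cable* $a=(e,r)$ has unit cost $\delta_a=c_e(r)-c_e(r-1)$ and fixed cost $\sigma_a=c_e(r)-r\delta_a$. Both are non-negative, and concavity gives
$$c_e(\ell)\le\sigma_a+\ell\delta_a\quad\text{for all }\ell,\text{ with equality at }\ell=r. \tag{1}$$

For a set $W$ of cables, $\sigma(W)$ and $\delta(W)$ denote the corresponding sums. A *route* for type $j$ consists of one cable on each edge of an $s_j$–$t_j$ path. By (1), for $1\le\ell\le|\mathcal N|$, the value $\phi_j(\ell)$ is the minimum of $\sigma(R)+\ell\delta(R)$ over these routes. Let $d_j(W)$ be the least $\delta(R)$ over routes $R\subseteq W$ for type $j$, or $\infty$ if there is none.

**Lemma 1.** *Every game has a set $W^*$ of cables with*
$$\sigma(W^*)+\sum_{j:n_j>0}n_jd_j(W^*)\le\mathrm{OPT}.$$
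*In particular, $\phi_j(n_j)\le\mathrm{OPT}$ for every $j$.*

*Proof.* In an optimal profile, take the cable $(e,\ell_e)$ on each used edge. By (1), $\mathrm{OPT}$ equals $\sigma(W^*)$ plus the sum of the unit costs of the players' routes. For the second claim, use a route attaining $d_j(W^*)$. ∎

The following is the only external result that the construction needs.

**Theorem 2** (Jiang, Munagala and Wang [11, Theorem 1]). *Consider finitely many candidates with positive weights, and $k$ voters. Each voter has a complete and transitive preference over sets of candidates, and weakly prefers every set to its subsets. For every $K>0$ there is a set $W$ of total weight at most $K$ such that every set of total weight $K'>0$ is strictly preferred to $W$ by fewer than $32kK'/K$ voters.*

Our voters are the types, and type $j$ prefers smaller values of $d_j$. The candidates are the cables of positive fixed cost, with weights $\sigma_a$. Cables of zero fixed cost are added to every set. For each scale $y$, Theorem 2 with $K=\rho y$ gives a set $W_y$ such that, for every set $W$ of cables,
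$$\sigma(W_y)\le\rho y\qquad\text{and}\qquad \big|\{j:d_j(W)<d_j(W_y)\}\big|\le\frac{32k\,\sigma(W)}{\rho y}. \tag{2}$$

**Definition 3** (Allowance). For an integer $x\ge1$, let $y_j(x)$ be the smallest scale $y$ with $x\,d_j(W_y)\le y$.

This is well defined. Applying (2) to the set of all cables shows that $d_j(W_y)$ takes its finite minimum value for all large $y$, so large scales qualify. Every qualifying scale satisfies $0<\phi_j(1)\le(\rho+1)y$, so there is a smallest one. Note that $y_j$ is non-decreasing.

The next lemma shows that all types can spend their allowances at once.

**Lemma 4.** *In every game, $\sum_{j:n_j>0}y_j(\rho n_j)\le2\rho\,\mathrm{OPT}$.*

*Proof.* For each active type put $z_j=y_j(\rho n_j)/2$. By minimality, $z_j<\rho n_jd_j(W_{z_j})$. Take $W^*$ from Lemma 1, and let $J$ be the set of active types with $d_j(W^*)<d_j(W_{z_j})$. Every active type outside $J$ has $z_j<\rho n_jd_j(W^*)$.

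Let $Z=32k\sigma(W^*)/\rho$. By (2), for each scale $y$, at most $Z/y$ members of $J$ have $z_j=y$. Hence $z_j\le Z$ on $J$, and each scale contributes at most $Z$ to $\sum_{j\in J}z_j$. There are at most $\log_2k+1$ scales in $(Z/k,Z]$. The members with $z_j\le Z/k$ contribute at most $Z$ in total. Thus
$$\sum_{j\in J}z_j\le Z\log_2(4k)\le\rho\,\sigma(W^*).$$
Adding the two bounds and using Lemma 1 gives $\sum_jz_j\le\rho\,\mathrm{OPT}$. ∎

### 4.2 The Routing Plan

Fix a type and drop its index. Let $b=y(\rho)$. Let $h$ be the largest integer in $[0,|\mathcal N|]$ with $\phi(h)\le b$, and let $A$ be a path attaining $\phi(h)$. The first $h$ players of the type will use $A$. The others will travel together, on a route that depends on their number.

Set $m_0=\rho$. Given $m_i$, let $m_{i+1}$ be the smallest integer $m$ with $m_i<m\le|\mathcal N|$ and
$$\frac{y(m)}{m}\le\frac12\cdot\frac{y(m_i)}{m_i},$$
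and stop if there is none. Each threshold $m_i$ receives a route $R_i$:

- If $i=0$ or $y(m_i)\le\phi(m_i)$, then $R_i$ is a route of least unit cost inside $W_{y(m_i)}$. We call it *public*.
- Otherwise, $R_i$ is a route with $\sigma(R_i)+m_i\delta(R_i)=\phi(m_i)<y(m_i)$. We call it *private*.

In both cases,
$$m_i\,\delta(R_i)\le y(m_i)\qquad\text{and}\qquad\sigma(R_i)\le\rho\,y(m_i). \tag{3}$$
For $1\le\ell<\rho$ put $R(\ell)=R_0$. For $\ell\ge\rho$ put $R(\ell)=R_i$, where $i$ is the largest index with $m_i\le\ell$.

The bound that (3) gives on the cost per player decreases geometrically in $i$. This lets one system of weights dominate all these costs, and it is here that we need acyclicity.

**Lemma 5.** *For each type there are edge weights $0<w_e\le4b$ such that:*

1. *all paths between its terminals have the same weight, which is at most $4b$;*
2. *$w_e>c_e(h)$ for every $e\in A$;*
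3. *$w_e>\delta_a+\sigma_a/m_i$ whenever $R_i$ has the cable $a$ on $e$.*

*Proof.* Let $\mu_e$ be $b/(2|E|)$ plus the sum of all the lower bounds that items 2 and 3 impose on $e$. By (3) and the inequality $y(m_i)/m_i\le2^{-i}b/\rho$,
$$\sum_e\mu_e\le\frac b2+\phi(h)+(\rho+1)\sum_i\frac{y(m_i)}{m_i}\le\frac{3b}2+\frac{2(\rho+1)}{\rho}\,b\le4b .$$
Sort the vertices topologically. Let $\omega_v$ be the sum of $\mu_e$ over all edges whose head is $v$ or precedes $v$. For $e=(u,v)$ set $w_e=\omega_v-\omega_u$. Then $\mu_e\le w_e\le4b$. Along any path the weights telescope to the difference of $\omega$ at its endpoints. ∎

### 4.3 A Nearly Optimal Protocol with Overcharging

We restore the type index and fix a number
$$M>4\max_jb_j+\sum_a\sigma_a+\max_ec_e(|\mathcal N|).$$

**Overflow Protocol.** Consider an edge $e$ and its users of type $j$. If $e\in A_j$, the first $h_j$ of them are *early* (all of them, if there are fewer). All other users of type $j$ are *late*. The first early user pays $c_e(h_j)$, and the other early users pay nothing.

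Suppose type $j$ has $\ell\ge1$ late users on $e$. The first is the *leader* and the others are *followers*.

- If $R_j(\ell)$ has no cable on $e$, the followers pay nothing. The leader pays $M$ if $\ell=1$, and $(|E|+1)M$ if $\ell\ge2$.
- If $R_j(\ell)$ has the cable $a$ on $e$, we say that type $j$ *claims* $a$. Let $\tau=\sigma_a$ if no type of smaller index claims $a$, and $\tau=0$ otherwise. The shares are as follows.

| | Leader | Each follower |
|---|---|---|
| $\ell<\rho$ | $w^j_e+\tau$ | $\delta_a$ |
| $\ell\ge\rho$ | $w^j_e$ | $\delta_a+\tau/\ell$ |

The shares on $e$ depend only on the users of $e$, so the protocol is resource-aware. By Lemma 5, in every profile,
$$\text{a leader pays at least }w_e^j,\text{ and early users and followers pay less than }w^j_e. \tag{4}$$

**Lemma 6.** *The shares cover the cost of every edge.*

*Proof.* We partition the users of $e$ into groups, each of which covers its own cost. The early users of type $j$ number at most $h_j$ and pay $c_e(h_j)$. The late users of a type that claims nothing pay at least $M$.

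By item 3 of Lemma 5, a type that claims $a$ with $\ell$ late users pays at least $\tau+\ell\delta_a$ for them. So if the types claiming $a$ have $L\ge1$ late users in all, these pay at least $\sigma_a+L\delta_a\ge c_e(L)$. Subadditivity completes the proof. ∎

**Lemma 7.** *Every game has exactly one PNE. In it, the first $\min\{n_j,h_j\}$ players of each type $j$ use $A_j$, and the remaining $\ell_j$ players, if any, use the path of $R_j(\ell_j)$.*

*Proof.* Fix a type, drop its index, and number its active players in order. Everything below holds whatever the other types do.

Suppose that a player would pay less than $w_e$ on every edge of some path $Q$ between her terminals, and at least $w_e$ on every other edge. Then $Q$ is her unique best response. Indeed, for any other such path $P$, the set $Q\setminus P$ is non-empty and has the same weight as $P\setminus Q$. Together with (4), this gives two facts.

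(a) Let $r\le h$, and suppose that players $1,\dots,r-1$ use $A$. Player $r$ would be early on the edges of $A$ and the leader on all other edges. Her unique best response is $A$.

(b) Let $r\ge h+2$. Suppose that players $1,\dots,h$ use $A$ and that players $h+1,\dots,r-1$ use a common path $Q$. Player $r$ would be a follower on the edges of $Q$ and the leader on all other edges. Her unique best response is $Q$.

By induction, in any PNE the players numbered at most $h$ use $A$, and the remaining $\ell$ players use a common path $Q$. Conversely, in any profile of this form, everyone except possibly player $h+1$ is playing a best response. It remains to show, for $\ell\ge1$, that she is too if and only if $Q$ is the path $Q^*$ of $R(\ell)$. She is the leader on any edge that she chooses, and off $Q$ she is the only late user of her type.

*Suppose that $Q=Q^*$.* If $\ell\ge\rho$, she pays exactly the weight of $Q$, and by (4) no path costs less. If $\ell<\rho$, she pays at most $4b+\sigma(R_0)<M$. In this case $Q$ is also the path of $R(1)$, so any other path contains an edge on which she pays $M$.

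*Suppose that $Q\neq Q^*$.* Then $Q$ has an edge outside $Q^*$. If $\ell=1$, she pays at least $M$, whereas $Q^*$ costs less than $M$. If $\ell\ge2$, she pays at least $(|E|+1)M$. On $Q^*$ she would pay at most $M$ per edge, because her type claims a cable on each edge of $Q^*\cap Q$ and she is its only late user on $Q^*\setminus Q$. In both cases she gains by moving to $Q^*$. ∎

**Theorem 8.** *On every DAG with concave costs and $k$ terminal pairs, the Overflow protocol, which uses set-based overcharging, is stable and has PoA at most $16\rho=O(\sqrt{k\log k})$.*

*Proof.* Lemma 7 gives stability and describes the PNE. For each active type put $Y_j=y_j(\rho n_j)$, so that $b_j\le Y_j$.

The early players of type $j$ pay $\phi_j(h_j)\le Y_j$ in total. If $\ell_j\ge1$, the late players pay at most $4Y_j+\ell_j\delta(R_j(\ell_j))$, plus the amounts $\tau$ on their route. Over all types, the amounts $\tau$ count the fixed cost of each claimed cable exactly once.

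*Unit costs and private routes.* If $1\le\ell_j<\rho$, the route is the public route $R_0$, and (3) gives $\ell_j\delta(R_0)\le b_j\le Y_j$. If $\ell_j\ge\rho$, the route is $R_i$ for the largest $m_i\le\ell_j$. The choice of thresholds then gives
$$\frac{\ell_j}{m_i}\,y_j(m_i)\le2y_j(\ell_j)\le2Y_j .$$
By (3), $\ell_j\delta(R_i)\le2Y_j$. If $R_i$ is private, the same bound covers its fixed cost too:
$$\sigma(R_i)+\ell_j\delta(R_i)\le\frac{\ell_j}{m_i}\,\phi_j(m_i)\le2Y_j .$$

*Fixed costs of public routes.* Every public route in use lies in some $W_y$ with $y\le\mathrm{OPT}$. For $i\ge1$, this follows from $y_j(m_i)\le\phi_j(m_i)\le\phi_j(n_j)$ and Lemma 1. For $i=0$, the route is used only if $n_j>h_j$, and then $b_j<\phi_j(n_j)\le\mathrm{OPT}$. Hence the union of these routes has fixed cost at most $\sum_{y\le\mathrm{OPT}}\rho y\le2\rho\,\mathrm{OPT}$.

Adding up and applying Lemma 4,
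$$\hat C(\mathbf S)\le7\sum_jY_j+2\rho\,\mathrm{OPT}\le16\rho\,\mathrm{OPT}.\qquad∎$$

### 4.4 Non-splitting Protocols

The early players keep the cheap path $A_j$ full, so that late players cannot escape to it from an expensive public route. We now show that splitting a type cannot be avoided. Call a protocol *non-splitting* if every game has a PNE in which players of the same type use the same path.

**Theorem 9.** *Let $k=r^3$ for an integer $r\ge2$. There is an acyclic multicast network with $k$ sources and concave costs on which every non-splitting protocol has PoA at least $k^{2/3}/2$, even with set-based overcharging.*

*Proof.* We use the multicast graph of [2, 3] with different costs. Each source $s_j$ has $r$ players, a direct edge $(s_j,t)$ of cost $c(\ell)=\ell$, and an edge $(s_j,v)$ of cost zero. The edge $(v,t)$ has constant cost $r^2$. Suppose that the PoA is at most $\alpha<r^2/2$.

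A player who is active alone has $\mathrm{OPT}=1$, so her best response is the direct edge, where she pays at most $\alpha$. Let $p_j\le\alpha$ be the largest such payment among the players of type $j$. Activate one player attaining $p_j$ for each $j$. The profile in which all go directly is a PNE, and $\mathrm{OPT}\le r^2$, so $\sum_jp_j\le\alpha r^2<r^4/2$. Hence $J=\{j:p_j<r\}$ has more than $r^3/2$ members.

For $j\in J$, activate only the $r$ players of type $j$. If all of them go through $v$, someone pays at least $r>p_j$ and prefers the direct edge. Since the protocol is non-splitting, the profile in which all go directly must be a PNE.

Now activate all players of all types in $J$ and send them directly. Each faces the same charges on both of her paths as in the game with her type alone, so this is a PNE. Its cost is at least $r|J|>r^4/2>\alpha\,\mathrm{OPT}$, a contradiction. ∎

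## 5 Multicast Games with Constant Cost Functions

### 5.1 A Linear Lower Bound

We first raise the $\sqrt n$ bound of [3] to $n$. The idea is to find players who could all share one edge, but whose separate choices leave them unable to meet.

**Theorem 10.** *For every $n\ge2$ there is an acyclic multicast network with constant costs, at most $2n^2$ sources and $O(n^2)$ vertices with the following property. Under every protocol, even with set-based overcharging, some $n$-player game has $\mathrm{OPT}=1$ and a PNE of cost at least $n$.*

*Proof.* Choose a prime $q$ with $n<q\le2n$. The sources are the $nq$ points of $\{0,\dots,n-1\}\times\mathbb F_q$, with one player at each. For $\beta,\gamma\in\mathbb F_q$, the set $\{(x,\beta x+\gamma):0\le x<n\}$ is a *line*. There are $q^2$ lines, and any two share at most one point. For each line $L$, add a vertex $v_L$, an edge $(v_L,t)$ of cost $1$, and an edge of cost zero from each point of $L$ to $v_L$.

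For each point $p$, let $f(p)$ be a line whose path is a best response when the player at $p$ is active alone. Since $nq<q^2$, some line $L$ is not in the image of $f$. Activate the $n$ players on $L$, and send each $p\in L$ through $v_{f(p)}$.

For distinct $p,p'\in L$, the line $f(p')$ meets $L$ only in $p'$, so $p\notin f(p')$. Thus no edge available to $p$ is used by anyone else. Every player faces the same charges as when alone, and the profile is a PNE. It uses $n$ edges of cost $1$, while sending everyone through $v_L$ costs $1$. ∎

The bound is exactly tight. Equal sharing is stable [1], and under it a player of type $j$ can always pay at most $\phi_j(1)\le\mathrm{OPT}$. Its PoA is therefore at most $n$, for all concave costs.

### 5.2 A Load-based Protocol

For a set $X$ of sources, let $\mathrm{OPT}(X)$ be the least cost of connecting all of them to $t$.

**Lemma 11.** *Every directed multicast network with constant costs and $k$ sources contains a tree $T$, directed toward $t$ and containing all sources, with the following property. For every set $X$ of sources, the union of the paths of $T$ from $X$ to $t$ costs at most $4\sqrt{3k}\cdot\mathrm{OPT}(X)$.*

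*Proof.* Discard the vertices that cannot reach $t$, and let $d(v)$ be the distance from $v$ to $t$. Put $\theta=\sqrt{k/3}$. For each scale $y$, let $K_y$ be the set of sources with $y\le d(s)<2y$. We consider only scales with $K_y\ne\emptyset$.

**Marking.** While $K_y$ contains a non-empty set $Y$ of unmarked sources with $\mathrm{OPT}(Y)\le\theta y|Y|/|K_y|$, mark $Y$ and buy an optimal network for it. These purchases cost at most $\theta y$ in total. They contain a tree $H_y$, directed toward $t$, that includes all marked sources of $K_y$.

When the process ends, every set $Y$ of unmarked sources in $K_y$ satisfies $|Y|\le|K_y|\,\mathrm{OPT}(Y)/(\theta y)$. Sources at distance zero stay unmarked. So, for every $X$,
$$\sum_{s\in X\text{ unmarked}}d(s)\le\sum_y2y\cdot\frac{|K_y|\,\mathrm{OPT}(X)}{\theta y}\le\frac{2k}{\theta}\,\mathrm{OPT}(X). \tag{5}$$

**The tree.** Let $\lambda(v)$ be the minimum of $2d(v)$ and all scales $y$ with $v\in H_y$. Call a vertex $v\ne t$ *public* if such a scale $y$ attains the minimum. It then keeps its outgoing edge in that tree $H_y$. Every other vertex $v\ne t$ is *private* and keeps its outgoing edge in a fixed shortest-path tree. A kept edge is public or private according to its tail.

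Along a public edge, $\lambda$ does not increase. If it stays the same, the next vertex is public and uses the same $H_y$. Along a private edge $e=(v,v')$,
$$\lambda(v')\le2d(v')=\lambda(v)-2c_e .$$
On a cycle of kept edges $\lambda$ would be constant, so the cycle would lie inside one $H_y$ or inside the shortest-path tree. Hence the kept edges form a tree $T$. The same inequalities show that the private edges on the path of $T$ from any vertex $v$ cost at most $\lambda(v)/2\le d(v)$.

**The cost.** Fix $X$ and write $\mathrm{OPT}=\mathrm{OPT}(X)$, so that $d(s)\le\mathrm{OPT}$ for $s\in X$. Every public edge on a path from $X$ lies in some $H_y$ with $y\le2\,\mathrm{OPT}$. These edges cost at most $4\theta\,\mathrm{OPT}$. The cost of the private edges on the paths of unmarked sources is bounded by (5).

It remains to bound the private edges on the paths of marked sources. A marked source $s\in X$ has $\lambda(s)\le d(s)$. Let $v$ be the first private vertex on its path, if there is one. Then $2d(v)=\lambda(v)\le d(s)$, so the segment from $s$ to $v$ costs at least $d(s)-d(v)\ge d(v)$. The segment thus costs at least as much as all private edges after it.

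Choose one such segment for each distinct $v$. Two segments that share an edge reach the same first private vertex, so the chosen segments are edge-disjoint. Their edges lie in trees $H_y$ with $y\le\mathrm{OPT}$, so together they cost at most $2\theta\,\mathrm{OPT}$.

The total is at most $(6\theta+2k/\theta)\,\mathrm{OPT}=4\sqrt{3k}\cdot\mathrm{OPT}$. ∎

**Theorem 12.** *Every directed multicast network with constant costs and $k$ sources has a stable load-based protocol with PoA at most $4\sqrt{3k}<7\sqrt k$.*

*Proof.* Raise the cost of every edge outside $T$ to a constant $M>\sum_ec_e$, and charge each edge in full to its first user. If an edge outside $T$ is used, its first user gains by moving to her path in $T$. If everyone follows $T$, every deviation costs at least $M$. So following $T$ is the unique PNE, and Lemma 11 bounds its cost. ∎

**Corollary 13.** *Consider at most $k$ terminal pairs and at most $n$ active players. For multicast games with constant costs, the best worst-case PoA of stable protocols is $\Theta(\min\{n,\sqrt k\})$ under either kind of overcharging. For DAGs with concave costs and set-based overcharging, it lies between $\Omega(\min\{n,\sqrt k\})$ and $O(\min\{n,\sqrt{k\log k}\})$.*

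*Proof.* Apply Theorem 10 with $\min\{n,\lfloor\sqrt{k/2}\rfloor\}$ players. If this number is below $2$, the lower bound is trivial. For the upper bounds, use the better of equal sharing and Theorem 12 or Theorem 8, respectively. ∎

**Remark 14.** Weighted set cover on $k$ elements is the special case with free edges from each element to the sets containing it, and a priced edge from each set to $t$. Lemma 11 then gives a universal set cover of stretch $O(\sqrt k)$, matching the lower bound of [10]. By [6, Lemma 2.2], every monotone subadditive function on $k$ elements therefore has an $O(\sqrt k)$-approximation by a *disjoint* function, that is, one that charges a fixed amount for each block of a partition that its argument meets. This answers the question in [6, Section 1.2].

## 6 Load-based Overcharging with General Terminal Pairs

A load-based protocol charges every lone user of an edge the same price. With different sinks, one player's wasteful path can be a small piece of a path that many others should share. Making such pieces expensive inflates the price of the shared path, and the inflation compounds from level to level.

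**Theorem 15.** *For every integer $\alpha\ge1$ there is a DAG with constant costs and $k=48\alpha(\lfloor\log_2\alpha\rfloor+1)+1$ terminal pairs on which every load-based protocol has PoA greater than $\alpha$. Hence the worst-case PoA of load-based protocols is $\Omega(k/\log k)$.*

*Proof.* Put $m=16\alpha$, $L=\lfloor\log_2\alpha\rfloor+1$ and $F_i=(2\alpha)^{-i}$. Take vertex-disjoint directed paths $T_0,\dots,T_L$, where $T_i$ has $m$ edges of cost $F_i/m$ each.

For $1\le i\le L$ and $1\le j\le m$, create a player $(i,j)$ with new terminals $s_{ij}$ and $t_{ij}$, and give her two paths:

- The *short* path goes from $s_{ij}$ to the tail of the $j$-th edge of $T_{i-1}$, along that edge, and then to $t_{ij}$. Its two new edges, called *connectors*, cost $F_i/(4\alpha)$ each.
- The *long* path goes from $s_{ij}$ to the start of $T_i$, along all of $T_i$, and then to $t_{ij}$. Its two new edges cost zero.

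No edge enters a new source or leaves a new sink. So the graph is acyclic, and these are her only paths. For each connector, add a player whose terminals are its endpoints. Finally, add a player whose terminals are the ends of $T_0$. Each of these added players has just one path. There are $3Lm+1=k$ pairs in all.

Suppose that a load-based protocol has PoA at most $\alpha$. Let $p_e$ be the price of edge $e$ for a lone user, and let $P_i=\sum_{e\in T_i}p_e\ge F_i$. Activating the player of a single connector shows that each connector of player $(i,j)$ has price at most $F_i/4\le P_i/4$.

Fix $i\ge1$. Let $B$ be the set of indices $j$ for which the $j$-th edge of $T_{i-1}$ has price at most $P_i/2$. Activate the players $(i,j)$ with $j\in B$, and put them on their short paths, which are edge-disjoint. Each pays at most $P_i$ and would pay at least $P_i$ on her long path. So this is a PNE.

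Its cost is at least $|B|F_{i-1}/m$, while $\mathrm{OPT}\le F_i$. Therefore $|B|\le\alpha mF_i/F_{i-1}=m/2$, and
$$P_{i-1}\ge\frac m2\cdot\frac{P_i}2=4\alpha P_i,\qquad\text{that is,}\qquad\frac{P_{i-1}}{F_{i-1}}\ge2\,\frac{P_i}{F_i}.$$
Iterating gives $P_0/F_0\ge2^L>\alpha$. When the player of $T_0$ is active alone, she pays $P_0$ and the optimum is $F_0$, a contradiction. ∎

For constant costs this is tight up to the logarithm. The ordered protocol of [2], which charges each edge to its first user, is stable and load-based. In its equilibria the first player of each type pays at most $\mathrm{OPT}$, and the others can follow her for free, so its PoA is at most $k$.
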